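# Order-Value Fitting of Polynomials on Regular Nodes: Bicriteria Global Approximation by means of Error Locators

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the Order-Value problem of fitting a polynomial of degree $n$ to $m$ observations when the $k$ largest residuals are discarded. A deterministic algorithm is given whose running time is polynomial in $n$ and the input length. It returns a polynomial of degree at most $n$ whose largest retained residual is within a constant factor of the global optimum, at the price of discarding more observations. For $m\ge 80n$ Chebyshev nodes it discards $O(k)$ of them. For equispaced nodes it discards $O(k+n^2/m)$. The constants are absolute, and nothing is assumed about the sizes or positions of the outliers.

**Key words:** Order-Value Optimization, global optimization, polynomial fitting, systematic errors, Berlekamp–Welch decoding.

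## 1 Introduction

Given observations $(t_i,y_i)$, $i=1,\dots,m$, with distinct nodes $t_i\in[-1,1]$, and a real polynomial $q$, let $F_k(q)$ be the largest residual $|q(t_i)-y_i|$ that remains after the $k$ largest have been discarded. This is the Order-Value (OVO) function of Andreani, Dunder and Martínez [3] with $p=m-k$. We are interested in the global problem

$$\mathrm{OPT}_k=\min\{F_k(q)\mid \deg q\le n\},\tag{1}$$

where the degree $n\ge1$ is part of the input. Two remarks motivate this study.

(1) The test problem of [3] is an instance of (1), with equispaced nodes and a block of consecutive wrong observations. The Cauchy method sometimes ended there at points far from optimal. Such systematic errors are especially troublesome for large $n$, because a polynomial can be exponentially larger on a block than on all the other nodes.

(2) It is suggested in [3] that OVO could act as a universal filter, needing only an approximate count of the outliers. To justify this, one wants an efficient method that competes with the global solution of (1) whenever it may discard a constant multiple of $k$ observations. For general linear models no such method exists unless P = NP, even when the optimal value is zero [5].

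We prove that such a method exists for polynomial models on regularly distributed nodes. Given the number $\ell$ of observations that may be discarded, it finds in polynomial time a polynomial $q$ of degree at most $n$ with

$$F_\ell(q)\le C\cdot\mathrm{OPT}_k .$$

This holds for every $k$ such that $\ell\ge Ck$ on $m\ge80n$ Chebyshev nodes, and for every $k$ such that $\ell\ge C(k+n^2/m)$ on equispaced nodes. Here $C$ is an absolute constant. The guarantee is proportional to $k$, so it remains informative when the outliers are a vanishing fraction of the data. The polynomial-time methods that we know of for noisy data either restrict the positions of the outliers or lose a factor nearly linear in $n$ in the number of discards.

The algorithm and its analysis are given in Section 2, for trigonometric polynomials. In Section 3 we solve its subproblems in polynomial time. Section 4 contains the result for (1) and an example. Earlier work and limitations are discussed in Section 5.

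## 2 The algorithm

The letters $C,c$ denote positive absolute constants, which may change from line to line. We write $a\asymp b$ if $cb\le a\le Cb$.

Let $\mathbb T=\mathbb R/2\pi\mathbb Z$. Let $\mathcal T_d$ be the space of complex trigonometric polynomials of degree at most $d$, regarded as entire functions of $z=x+is$. A point $z$ with $s\ge0$ is identified with the point $\zeta=e^{iz}$ of the unit disc. The Poisson extension of a function $\phi$ on $\mathbb T$ is $P\phi$. The operator $\Lambda$ multiplies the $l$-th Fourier coefficient by $|l|$, that is,

$$\Lambda\phi(x)=\mathrm{p.v.}\int_{-\pi}^{\pi}\frac{\phi(x)-\phi(x-r)}{4\pi\sin^2(r/2)}\,dr.\tag{2}$$

Fix $\alpha\in\{0,1\}$ and put $\omega(X)=\int_X|\sin x|^\alpha dx$. For every measurable $X\subset \mathbb T$,

$$|X|^2\le C\omega(X).\tag{3}$$

Let $N$ be the power of two with $40n\le N<80n$, and let $h=2\pi/N$, so that $nh\asymp1$. The *cells* are the arcs $J_j=[(j-1)h,jh]$, with midpoints $x_j$. Put $z_j=x_j+ih$ and

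$$D_j(r)=\{z\mid |z-x_j|\le rh\},\qquad \Delta=\{\zeta\mid|\zeta|\le e^{-h}\}.$$

In this section the data are a tolerance $\delta>0$ and one sample $(\theta_j,v_j)\in J_j\times\mathbb R$ for each cell.

**Definition.** A pair $(u,w)\in\mathcal T_{2n}\times\mathcal T_n$ is *admissible* if

$$|w(\theta_j)|\le\tfrac12,\qquad |u(\theta_j)-v_jw(\theta_j)|\le\delta,\qquad j=1,\dots,N.$$

The function $w$ plays the role of an error locator. We write $U=\zeta^{2n}u$ and $W=\zeta^nw$, which are polynomials in $\zeta$.

Since $3nh<1/2$, Bernstein's inequality gives $\max_{\mathbb T}|g|\le2\max_j|g(\theta_j)|$ for $g\in\mathcal T_{3n}$. Two admissible pairs satisfy $|uw'-u'w|\le\delta$ at the samples. Hence, by the maximum principle,

$$|w(z)|\le e^{n|s|},\qquad |(uw'-u'w)(z)|\le2\delta e^{3n|s|}\qquad(z\in\mathbb C).\tag{4}$$

In particular, $|W|\le1$ and $|UW'-U'W|\le2\delta$ in the unit disc. For $\zeta\in\Delta$ define

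$$a(\zeta)=-\log\max\{|W(\zeta)|\mid(u,w)\text{ admissible}\}\in[0,\infty].$$

*Dyadic arcs* are those obtained by repeated halving of $\mathbb T$, down to the cells. Put $\nu(J)=|J|/h$. The boxes $Q_J=\{x+is\mid x\in J,\ |J|\le s\le2|J|\}$ cover $\Delta$, if $Q_{\mathbb T}$ is understood as $\{|\zeta|\le e^{-2\pi}\}$. Put $a_J=\max_{Q_J}a$.

A *family* $\mathcal F$ is a set of dyadic arcs with disjoint interiors. We associate with it

$$\omega(\mathcal F)=\sum_{I\in\mathcal F}\omega(I),\qquad \chi_{\mathcal F}=\sum_{I\in\mathcal F}\nu(I)\mathbf 1_I,\qquad M_{\mathcal F}(x)=\sum_{I\in\mathcal F}\frac{|I|^2}{(|I|+\mathrm{dist}(x,I))^2},$$

and the union $X(\mathcal F)$ of the cells with $M_{\mathcal F}(x_j)>1/9$.

The *mass* of a dyadic arc $J$ is the integer $h^{-1}\int_J\chi_{\mathcal F}\le N\nu(J)$. Let $\mu(J)$ be this mass rounded down to a power of two, with zero left unchanged. If $I^-$ and $I^+$ are the neighbors of $I$ of the same length, the *supply* at $J$ is the following sum over dyadic arcs:

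$$S_{\mathcal F}(J)=\nu(J)\sum_{I\supseteq J}\frac{\mu(I^-)+\mu(I)+\mu(I^+)}{\nu(I)^2}\le6N.\tag{5}$$

The Poisson kernel of a point of $Q_J$ is comparable to $|J|/(|J|+\mathrm{dist}(\cdot,J))^2$. So is $\sum_{I\supseteq J}|J||I|^{-2}(\mathbf 1_{I^-}+\mathbf 1_I+\mathbf 1_{I^+})$. Therefore,

$$S_{\mathcal F}(J)\asymp P\chi_{\mathcal F}\quad\text{on }Q_J.\tag{6}$$

**Algorithm 2.1**

Let $A\ge1$ and $\varepsilon\in(0,1]$ be the absolute constants fixed in the proof of Theorem 2.2.

**Step 1.** (Demands) For each dyadic arc $J$ compute $d(J)$ with $a_J\le d(J)\le3(1+a_J)$. If some $d(J)$ exceeds $A+6N$, return $0$.

**Step 2.** (Local models) For each $j$ find an admissible pair $(u_j,w_j)$ with $|W_j(z_j)|\ge\frac12e^{-a(z_j)}$. Then find $g_j\in\mathcal T_n$ and $b_j\ge0$ such that

$$\max_{D_j(16)}|u_j-g_jw_j|\le\delta e^{b_j}\le4\delta+4\min_{g\in\mathcal T_n}\max_{D_j(16)}|u_j-gw_j|.\tag{7}$$

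Replace $d(J_j)$ by $\max\{d(J_j),b_j\}$.

**Step 3.** (Covering) Find a family $\mathcal F$ that minimizes $\omega(\mathcal F)$, within a factor two, subject to

$$d(J)\le A+\varepsilon S_{\mathcal F}(J)\quad\text{for all dyadic }J.\tag{8}$$

If (8) is infeasible, or if $X(\mathcal F)=\mathbb T$, return $0$.

**Step 4.** (Final fit) Return $q\in\mathcal T_n$ that minimizes, within an additive $\delta$, the largest value of $\max_{J_j}|q-g_j|$ over the cells outside $X(\mathcal F)$.

We first show that (8) allows the local models to be joined into one polynomial without raising the degree. Three lemmas are needed.

**Lemma 2.1.** *Let $(u,w)$ be admissible, with $|W(z_j)|\ge e^{-b}$, and let $1\le r\le16$. If $G$ is entire and $|Gw|\le M$ on $D_j(2r)$, then $|G|\le Me^{C(1+b)}$ on $D_j(r)$.*

*Proof.* By (4), the function $\psi=32nh-\log|w|$ is nonnegative and superharmonic on $D_j(2r)$. So the Poisson integral of its boundary values is at most $\psi(z_j)\le C+b$ at $z_j$. By Harnack's inequality, this integral is at most $9(C+b)$ on $D_j(r)$. Since $\log|G|$ is subharmonic and at most $\log M+\psi$ on the boundary, the result follows. □

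Fix a smooth even probability density $\kappa\le1/h$ supported in $[-h,h]$.

**Lemma 2.2.** *Let $\phi$ be real, with $\Lambda\phi$ continuous. Let $Z\subset\{1,\dots,N\}$, let $d$ be a positive integer, and assume that*

$$\varrho:=\frac d{2\pi}-\frac{\Lambda\phi}{\pi}-\sum_{j\in Z}\kappa(\cdot-\theta_j)\ge\frac n{4\pi}.$$

*Then there is a polynomial $T$ of degree $d$, with all its zeros on the unit circle, such that $T(e^{i\theta_j})=0$ for $j\in Z$ and $\big|\log|T|-P\phi\big|\le C$ on $\Delta$.*

*Proof.* Put $L_\zeta(x)=\log|1-\zeta e^{-ix}|$. Expanding in Fourier series,

$$\int_{\mathbb T}L_\zeta\Big(\frac d{2\pi}-\frac{\Lambda\phi}\pi\Big)dx=P\phi(\zeta)-\bar\phi,$$

where $\bar\phi$ is the mean of $\phi$. The density in parentheses is a sum of $d$ probability densities. These are the $\kappa(\cdot-\theta_j)$ and the restrictions of $\varrho$ to $d-|Z|$ consecutive arcs of length at most $Ch$. Let $\xi_1,\dots,\xi_d$ be their barycenters, and put $T=e^{\bar\phi}\prod_l(1-\zeta e^{-i\xi_l})$.

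For $\zeta\in\Delta$ we have $|L_\zeta''(x)|\le C(h+\mathrm{dist}(x,\arg\zeta))^{-2}$. By Taylor's formula, replacing a piece supported on an arc $I$ by its barycenter changes the integral by at most

$$Ch\int_I(h+\mathrm{dist}(x,\arg\zeta))^{-2}dx.$$

The arcs have bounded overlap, so these errors add up to at most $C$. □

**Lemma 2.3.** *Let $\mathcal F$ be a family. Then:*

*(a) There is a smooth $\varphi\ge c\chi_{\mathcal F}$ such that $\Lambda\varphi\le n/4$, and $P\varphi(z_j)\le C$ for all cells outside $X(\mathcal F)$.*

*(b) $\omega(X(\mathcal F))\le C\omega(\mathcal F)$.*

*Proof.* (a) Take smooth nonnegative functions $\psi_0,\psi_1$ on $\mathbb R$, with $\psi_0\ne0$ supported in $[-\frac14,\frac14]$, and $\psi_1$ supported in $[-1,1]$ and equal to $1$ on $[-\frac12,\frac12]$. For the operator $\Lambda$ on the line, $\Lambda\psi_0<0$ when $|x|\ge\frac12$, and $\Lambda\psi_1\le0$ when $|x|\ge1$. So, for a large constant $C$, the function $\psi=\psi_1+C\psi_0$ satisfies $\Lambda\psi\le0$ when $|x|\ge\frac12$.

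Let $x_I$ be the center of $I$, and let $\varphi$ be the periodization of

$$c\sum_{I\in\mathcal F}\nu(I)\,\psi\big((x-x_I)/|I|\big).$$

Periodization commutes with $\Lambda$. Hence $\Lambda\varphi\le(Cc/h)\sum_I\mathbf 1_I\le n/4$ if $c$ is small. If $M_{\mathcal F}(x_j)\le1/9$, then $\mathrm{dist}(x_j,I)\ge2|I|$ for every $I$, and so $P\varphi(z_j)\le CM_{\mathcal F}(x_j)\le C$.

(b) We have $M_{\mathcal F}\ge1/36$ on $X(\mathcal F)$, and the term of $I$ in $M_{\mathcal F}$ has integral at most $3|I|$. This settles the case $\alpha=0$.

For $\alpha=1$, put $\rho=\sum_I|I|$. The terms with $\mathrm{dist}(x,I)>10\rho$ contribute at most $1/100$ to $M_{\mathcal F}(x)$. For the other terms, $|\sin x|\le\omega(I)/|I|+11\rho$. Integrating these terms gives $\omega(X(\mathcal F))\le C(\omega(\mathcal F)+\rho^2)$, and we conclude by (3). □

The next theorem does not assume that any polynomial fits the data.

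**Theorem 2.1.** *There is an absolute constant $K\ge1$ with the following property. Let $A\ge1$, let $\varphi\ge0$ be smooth with $\Lambda\varphi\le n/4$, and put $V=A+P\varphi/K$. If $a\le V$ on $\Delta$ and $b_j\le V(z_j)$ for all $j$, then some $q\in\mathcal T_n$ satisfies*

$$|q-g_j|\le\delta\exp\big(C(A+P\varphi(z_j))\big)\quad\text{on }J_j,\qquad j=1,\dots,N.$$

*Proof.* The constants $C$ below do not depend on $A$ or $K$. We write $C_A$ for a quantity of the form $e^{CA}$.

*Consistency of the local models.* For an admissible pair $(u,w)$,

$$(u-g_jw)w_j=(uw_j-u_jw)+w(u_j-g_jw_j).$$

By (4), (7) and Lemma 2.1,

$$|u-g_jw|\le\delta e^{CV(z_j)}\quad\text{on }D_j(8).\tag{9}$$

Apply this to $(u_{j+1},w_{j+1})$, and note that $V(z_{j+1})\asymp V(z_j)$ by Harnack's inequality. With (7), we get $|(g_j-g_{j+1})w_{j+1}|\le\delta e^{CV(z_j)}$ on $D_{j+1}(4)$. By Lemma 2.1 again,

$$|g_j-g_{j+1}|\le\delta e^{CV(z_j)}\quad\text{on }D_{j+1}(2).\tag{10}$$

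Define a Lipschitz function on the strip $|s|\le h$ by

$$R(z)=g_j(z)+\frac{x-x_j}{h}\big(g_{j+1}(z)-g_j(z)\big),\qquad x_j\le x\le x_{j+1}.$$

*A polynomial weight.* Apply Lemma 2.2 with $\phi=\varphi$, $d=n$ and $Z=\emptyset$, and put $H(\zeta)=T(e^{-h}\zeta)$. Then

$$\log|H(z)|=P\varphi(z+ih)+O(1),\qquad s\ge0.$$

By Harnack's inequality, $P\varphi(z+ih)\asymp P\varphi(z)$ on $\Delta$. Likewise, $P\varphi(z+ih)\asymp P\varphi(z_j)$ when $|x-x_j|\le h$ and $0\le s\le h$. So, if $K$ is large enough, the finitely many absolute exponents used in this proof satisfy, respectively,

$$e^{CV(z)}\le C_A|H(z)|,\qquad e^{CV(z_j)}\le C_A|H(z)|.\tag{11}$$

By (10), it suffices to find $q\in\mathcal T_n$ with $|q-R|\le C_A\delta|H|$ on $\mathbb T$. By the Hahn–Banach theorem and Fejér approximation, it is enough to prove that

$$\Big|\int_{\mathbb T}R\lambda\,dx\Big|\le C_A\delta\tag{12}$$

for every trigonometric polynomial $\lambda$ that has no frequencies in $[-n,n]$ and satisfies $\int|\lambda H|\le1$.

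Write $\lambda=\lambda_++\lambda_-$ according to the sign of the frequencies. The data are real, so admissibility is preserved by the reflection $g(z)\mapsto\overline{g(\bar z)}$. Hence (9) and (10) also hold for the reflected models, and we only need to treat $\lambda_+$.

*Moving to the line $s=h$.* The frequencies of $\lambda_+H$ exceed $n$, and those of $\lambda_-H$ are negative. So $(\lambda_+H)(\cdot+is)$ is the convolution of $\lambda H$ with

$$\sum_{l\ge1}\min\{1,l/n\}\,\zeta^l=\frac{\zeta(1-\zeta^n)}{n(1-\zeta)^2},\qquad\zeta=e^{ix-s}.$$

This kernel is bounded by $C\min\{(s+|x|)^{-1},hx^{-2}\}$. Therefore,

$$\int_{\mathbb T}|(\lambda_+H)(x+is)|\,dx\le C(1+\log(h/s)),\qquad0<s\le h.\tag{13}$$

By (10) and (11), $|\bar\partial R|\le C_A\delta|H|/h$ for $0\le s\le h$. Green's formula and (13) give

$$\Big|\int_{\mathbb T}(R\lambda_+)(x)\,dx-\int_{\mathbb T}(R\lambda_+)(x+ih)\,dx\Big|\le C_A\delta.\tag{14}$$

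*Switching locators along a Brownian path.* Write $\lambda_+=\zeta^nG$, where $G$ is a polynomial with $G(0)=0$. By compactness there is a finite list of admissible pairs such that, at each point of $\Delta$, one of them satisfies $-\log|W|<2V$.

Let $\mathsf Z_t$ be planar Brownian motion started at $\zeta=0$, and let $\tau$ be the time at which it reaches $\partial\Delta$. Put $\tau_0=0$. At a time $\tau_l<\tau$, select the first pair $(U^l,W^l)$ of the list with $-\log|W^l|<2V$ at $\mathsf Z_{\tau_l}$. Let $\tau_{l+1}$ be the next time at which $-\log|W^l|=4V$, or $\tau$ if this comes first. Put $V_l=V(\mathsf Z_{\tau_l})$. Sums over $l$ will run over the indices with $\tau_l<\tau$.

Between $\tau_l$ and $\tau_{l+1}$, the process $-\log|W^l(\mathsf Z_t)|$ is a bounded nonnegative martingale. So, conditionally on the path up to $\tau_l<\tau$, the expectation of $V_{l+1}\mathbf 1_{\tau_{l+1}<\tau}$ is at most $V_l/2$. Since $V\ge1$, the conditional expected number of indices $l'\ge l$ with $\tau_{l'}<\tau$ is at most $2V_l$.

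For each integer $r\ge1$, apply this bound at the first index $l'\ge l$ with $V_{l'}\in[r,r+1)$. We obtain

$$\mathbb E\Big[\sum_{l'\ge l}e^{-V_{l'}}\ \Big|\ \text{path up to }\tau_l\Big]\le\sum_{r\ge1}2(r+1)e^{-r}\le C.\tag{15}$$

Now, for $\eta>0$, use (15) at the first $l$ with $|GH|(\mathsf Z_{\tau_l})>\eta$, and integrate over $\eta$. This gives the first inequality in

$$\mathbb E\sum_le^{-V_l}|GH|(\mathsf Z_{\tau_l})\le C\,\mathbb E\sup_{t\le\tau}|GH|(\mathsf Z_t)\le C\,\mathbb E|GH|(\mathsf Z_\tau)\le C.\tag{16}$$

The second is Doob's $L^2$ inequality for the submartingale $|GH|^{1/2}(\mathsf Z_t)$. The third follows from (13), because $\mathsf Z_\tau$ is uniform on $\partial\Delta$.

Put $Y_l=U^lG/W^l$. Between $\tau_l$ and $\tau_{l+1}$, the process $Y_l(\mathsf Z_t)$ is a martingale, bounded uniformly in $l$. The number of switches is integrable and $Y_0(0)=0$. If $l^*$ is the last index, telescoping gives

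$$\mathbb E\,Y_{l^*}(\mathsf Z_\tau)=\mathbb E\sum_{l\ge1}(Y_l-Y_{l-1})(\mathsf Z_{\tau_l}).$$

By (4) and (11), at the point $\mathsf Z_{\tau_l}$,

$$|Y_l-Y_{l-1}|\le2\delta e^{6V_l}|G|\le C_A\delta e^{-V_l}|GH|.$$

So, by (16), $|\mathbb E\,Y_{l^*}(\mathsf Z_\tau)|\le C_A\delta$.

Finally, $Y_{l^*}=(u/w)\lambda_+$ for an admissible pair with $|W|\ge e^{-4V}$ at $\mathsf Z_\tau$. By (9) and (11), $|Y_{l^*}-R\lambda_+|\le C_A\delta|GH|$ at that point. Hence $|\mathbb E(R\lambda_+)(\mathsf Z_\tau)|\le C_A\delta$. Together with (14), this proves (12). □

It remains to show that (8) has a cheap solution when there are few outliers. The following lemma provides the modulus of a locator that vanishes at all of them.

**Lemma 2.4.** *There is $c_0>0$ with the following property. Let $B$ be a union of cells with $|B|\le c_0$, and put $f=\pi\sum_{J_j\subset B}\kappa(\cdot-\theta_j)$. Then there is a $C^1$ function $\Psi\ge0$, with $\Lambda\Psi$ continuous and $\Lambda\Psi\ge f-n/2$, such that $E=\{\Psi>1\}$ satisfies*

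$$|E|\le C|B|,\qquad\omega(E)\le C\omega(B),\qquad\Psi\le2+Cn\,\mathrm{dist}(\cdot,\mathbb T\setminus E).$$

*Proof.* If $B$ is empty, take $\Psi=0$. Otherwise $n|B|\ge c$. We have $0\le f\le Cn$ and $\int f\le Cn|B|<\pi n$ for small $c_0$.

Put $\beta(r)=\min\{r,1\}$, and let $\Gamma$ be its primitive with $\Gamma(0)=0$. Since $\Gamma(r)\ge|r|-\frac12$, the convex functional

$$\tfrac12\int\Psi\Lambda\Psi+\tfrac n2\int\Gamma(\Psi)-\int f\Psi$$

is coercive on the Sobolev space $H^{1/2}(\mathbb T)$. A minimizer satisfies

$$\Lambda\Psi+\tfrac n2\beta(\Psi)=f.\tag{17}$$

This equation gives $\Psi\in H^1$ and then $\Psi\in H^2$, so (2) holds pointwise. At a negative minimum of $\Psi$ the left side of (17) would be negative. Hence $\Psi\ge0$ and $|\Lambda\Psi|\le Cn$. Integrating (17) gives $|E|\le C|B|$.

Up to an additive constant, $\Psi$ is the convolution of $\Lambda\Psi$ with $-\pi^{-1}\log|1-e^{ix}|$. The second difference of this kernel with step $r$ has $L^1$ norm $O(|r|)$. Therefore,

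$$\Psi(x+r)+\Psi(x-r)\le2\Psi(x)+Cn|r|.$$

Taking $x\notin E$ proves the pointwise bound.

It remains to estimate $\omega(E)$ for $\alpha=1$. The Lipschitz function $\Psi_1=(\Psi-1)_+$ satisfies $\int\Psi_1\le Cn|B|^2$. By (2) and (17), $\Lambda\Psi_1\le\Lambda\Psi=f-n/2$ on $E$.

Let $\Lambda_\rho$ be the part of (2) with $|r|\le\rho$, where $\rho$ is a large constant times $|B|$. On $E$,

$$\Lambda_\rho\Psi_1\le\Lambda\Psi_1+C\rho^{-2}\int\Psi_1\le f-n/4.$$

Outside $E$ we have $\Lambda_\rho\Psi_1\le0$ almost everywhere.

The function $\sigma(x)=(\rho^2+\sin^2x)^{1/2}$ satisfies $|\sigma''|\le C/\rho$, so $|\Lambda_\rho\sigma|\le C$. By the symmetry of $\Lambda_\rho$,

$$\frac n4\int_E\sigma\le\int f\sigma-\int\Psi_1\Lambda_\rho\sigma\le Cn\big(\omega(B)+|B|^2\big).$$

We conclude by (3). □

We can now prove the main result of this section.

**Theorem 2.2.** *Let $q$ be the output of Algorithm 2.1. Let $q_*\in\mathcal T_n$ be arbitrary, and let $B$ be the union of the cells with $|q_*(\theta_j)-v_j|>\delta$. Then there is a union of cells $X$ such that*

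$$\omega(X)\le C\omega(B)\qquad\text{and}\qquad|q-q_*|\le C\delta\ \text{ on every cell outside }X.$$

*Proof.* If $|B|$ exceeds a small absolute constant, then $X=\mathbb T$ works, by (3). Otherwise, take $\Psi$ and $E$ from Lemma 2.4.

Apply Lemma 2.2 with $\phi=-\Psi$, $d=2n$, and $Z$ the indices of the cells of $B$. The resulting polynomial $T$ is bounded by $C$ on $\Delta$. Its zeros lie on the unit circle, so $|T(\zeta)|\le e^{nh}|T(e^{-h}\zeta)|\le C$ for $|\zeta|=1$.

The function $w_*=c\zeta^{-n}T$ vanishes at the samples of the cells of $B$. So the pair $(q_*w_*,w_*)$ is admissible for small $c$, and

$$a\le-\log|W_*|\le P\Psi+C\quad\text{on }\Delta.$$

By (4), $|(u_j-q_*w_j)w_*|\le C\delta$ on $D_j(32)$. Lemma 2.1 gives $|u_j-q_*w_j|\le\delta e^{C(1+P\Psi(z_j))}$ on $D_j(16)$. Then, by (7), $b_j\le C(1+P\Psi(z_j))$. Applying Lemma 2.1 to $(g_j-q_*)w_j$, we get

$$|g_j-q_*|\le\delta e^{C(1+P\Psi(z_j))}\quad\text{on }J_j.\tag{18}$$

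The bounds on $a$ and $b_j$ also show that

$$d(J)\le C\big(1+\max_{Q_J}P\Psi\big)\quad\text{for all }J.\tag{19}$$

Let $L>1$ be a constant to be chosen. We may assume that $L|E|<2\pi$. Let $\mathcal F_*$ consist of the maximal dyadic arcs $I$ with $|I\cap E|>|I|/L$. On any arc $I$, the set where $|\sin x|<\eta\max_I|\sin|$ has measure at most $C\eta|I|$. Hence

$$\omega(\mathcal F_*)\le CL^2\omega(E)\le CL^2\omega(B).\tag{20}$$

Let $r=\mathrm{dist}(x,\mathbb T\setminus E)$. If $Lr>h$, take a dyadic arc $I\ni x$ with $Lr/2\le|I|<Lr$. Then $|I\cap E|\ge\min\{|I|,r\}>|I|/L$, so $\chi_{\mathcal F_*}(x)\ge Lr/(2h)$. If $Lr\le h$, then $nr\le1$. In both cases Lemma 2.4 gives $\Psi\le C+(C/L)\chi_{\mathcal F_*}$. By (6) and (19),

$$d(J)\le C_1+(C_2/L)S_{\mathcal F_*}(J),$$

where $C_1\ge1$ and $C_2$ do not depend on $L$.

We now fix the constants. Put $A=C_1$. Using (6), choose $\varepsilon$ so that, for every family, the function $\varphi$ of Lemma 2.3 satisfies $\varepsilon S_{\mathcal F}(J)\le P\varphi/K$ on $Q_J$. Then choose $L\ge C_2/\varepsilon$.

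With these choices $\mathcal F_*$ satisfies (8). So the algorithm does not stop at Step 1, and by (20) it finds a family with $\omega(\mathcal F)\le C\omega(B)$. Put $X=X(\mathcal F)\cup X(\mathcal F_*)$. By Lemma 2.3(b), $\omega(X)\le C\omega(B)$.

By (8), Theorem 2.1 applies to the function $\varphi$ of $\mathcal F$. By Lemma 2.3(a), the optimal value in Step 4 is then at most $C\delta$. Thus $|q-g_j|\le C\delta$ on the cells outside $X(\mathcal F)$.

For cells outside $X(\mathcal F_*)$, Lemma 2.3(a) gives $P\chi_{\mathcal F_*}(z_j)\le C$, so $P\Psi(z_j)\le C$. By (18), $|g_j-q_*|\le C\delta$ there. This completes the proof. □

## 3 Solving the subproblems

Assume that $\delta$, the $v_j$, and the real and imaginary parts of the $e^{i\theta_j}$ are rational.

**Theorem 3.1.** *Algorithm 2.1 can be executed deterministically in time polynomial in $n$ and the input length.*

*Proof.* We use two standard facts. Explicit second-order cone programs, with inner and outer radii of polynomial bit size, can be solved to accuracy $2^{-b}$ in time polynomial in their size and $b$ [12]. The same is true of minimizing a rational polynomial in two real variables over a compact set defined by rational polynomial inequalities [7].

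*Step 1.* Put $\Theta=e^{-a}$. The admissible set is invariant under multiplication by unimodular numbers, so evaluating $\Theta$ at a point is a cone program. By Bernstein's inequality, $\Theta$ is $2n$-Lipschitz in $\zeta$.

Let $\Theta_2(\zeta)$ be the maximum of $|W(\zeta)|$ over the ellipsoid

$$\sum_j\big(4|w(\theta_j)|^2+\delta^{-2}|u(\theta_j)-v_jw(\theta_j)|^2\big)\le1.$$

Then $\Theta_2\le\Theta\le\sqrt{2N}\,\Theta_2$. Moreover, $\Theta_2^2$ is a polynomial in $\mathrm{Re}\,\zeta$ and $\mathrm{Im}\,\zeta$, obtained by one matrix inversion. Compute $\vartheta=\min_{Q_J}\Theta_2$.

If $\vartheta\le1/(2N)$, then $a_J\le-\log\vartheta\le2a_J$. Otherwise $\Theta\ge1/(2N)$ on $Q_J$, and a grid of mesh $1/(8nN)$ determines its minimum within a factor two.

The algorithm stops when $\vartheta$ is below $e^{-CN}$. So absolute accuracy $e^{-O(N)}$ is enough, and the boundaries of the boxes can be rounded accordingly.

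*Steps 2 and 4.* The pair $(u_j,w_j)$ comes from a cone program. The other problems minimize maxima of trigonometric polynomials over discs or cells. On a connected compact set of diameter $\rho$, a polynomial $T$ of degree $d$ satisfies $\|T'\|\le Cd^2\|T\|/\rho$ [18]. Applying this in the variable $\zeta$, polynomially many points determine each maximum within a factor $3/2$. This suffices for (7).

In Step 4 the maximum over a cell is a one-variable problem, which can be solved to any accuracy and used as a separation oracle. In both steps, interpolation at polynomially separated points bounds the coefficients of the relevant solutions by numbers of polynomial bit size. In Step 2 one first uses Lemma 2.1 to divide by $w_j$.

*Step 3.* Replace each $\omega(I)$ by a rational number between $\omega(I)$ and $2\omega(I)$. We solve the resulting problem exactly, by dynamic programming on the dyadic tree. A *state* of an arc $J$ records:

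1. the length of the member of $\mathcal F$ that contains $J$, if there is one;
2. the mass of $J$;
3. the part of the sum in (5) that comes from the strict ancestors of $J$;
4. four *profiles*, one for each side of each endpoint of $J$. A profile lists the values of $\mu$ on the adjacent dyadic arcs of lengths $h,2h,\dots,|J|$.

The first two items take polynomially many values. So does the third, which is a multiple of $N^{-2}$ not exceeding $6N$.

Write $N=2^D$. A profile is a nondecreasing sequence of at most $D+1$ terms from a set of $2D+2$ values. For a given $J$ there are at most $\binom{3D+2}{D+1}\le4N^3$ such sequences. So the number of states is polynomial.

The state of $J$ determines $S_{\mathcal F}(J)$. We retain it only if (8) holds at $J$ and the last entry of each inward profile is the rounded mass of $J$. For a cell, item 1 determines the mass. The states of $J$ and of its two children are compatible when:

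- items 1 and 3 are correctly inherited, and the masses add up;
- the children's profiles at the endpoints of $J$ are truncations of those of $J$;
- both children record the same two profiles at the midpoint.

At the root, item 3 is zero and the profiles at the two coinciding endpoints must agree. The cost of $J$ is charged when $J$ itself is a member of $\mathcal F$.

Every feasible family gives compatible states. Conversely, in a compatible assignment the masses are correct, and hence so are the inward profiles. Each outward profile is a truncation of one that was matched with an inward profile, so it is also correct. Therefore the recursion finds an optimal family. □

## 4 Polynomial fitting and an example

We return to (1). The map $t=\cos x$ sends the cells $J_1,\dots,J_{N/2}$ onto a partition of $[-1,1]$. Assign each node to one interval that contains it. Let $m_j$ be the number of nodes in the $j$-th interval, and put

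$$\bar m_j=m\,\omega(J_j)/\omega([0,\pi]).$$

This is the count predicted by the arcsine distribution if $\alpha=0$, and by the uniform distribution if $\alpha=1$.

**Definition.** Given $\gamma\ge1$, a cell is *balanced* if $\bar m_j/\gamma\le m_j\le\gamma\bar m_j$. The *defect* $e_{\alpha,\gamma}$ of the nodes is the sum of $m_j+\bar m_j$ over the cells that are not balanced.

**Theorem 4.1.** *There are an absolute constant $C$ and a deterministic algorithm with the following property. Given rational observations, a degree $n\ge1$ and an integer $0\le\ell<m$, it returns, in time polynomial in $n$ and the input length, a real polynomial $q$ of degree at most $n$ such that*

$$F_\ell(q)\le C\cdot\mathrm{OPT}_k\qquad\text{whenever}\qquad\ell\ge C\gamma^2(k+e_{\alpha,\gamma})$$

*for some $\alpha\in\{0,1\}$ and $\gamma\ge1$.*

*Proof.* The minimax error on any subset of the nodes is the value of a linear program. So there is a computable $b$ of polynomial size such that each of these errors is zero or lies in $[2^{-b},2^b]$. Also, (1) has a solution $q_*$ of polynomial bit size.

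Let $\delta_0$ be a power of two equal to $2^{-b}$ times a small absolute constant. The algorithm tries both values of $\alpha$ and all powers of two $\delta\in[\delta_0,2^{b+2}]$. Consider the run with $2\,\mathrm{OPT}_k\le\delta<4\,\mathrm{OPT}_k$, or with $\delta=\delta_0$ if $\mathrm{OPT}_k=0$.

For $\xi\in[0,1)$, select in each nonempty interval its $(1+\lfloor\xi m_j\rfloor)$-th observation $(t_i,y_i)$, and put $\theta_j=\arccos t_i$, $v_j=y_i$. For an empty interval take $\theta_j=x_j$ and $v_j=0$. Reflect these samples to the other half of the circle. There are at most $m+1$ different selections, and the algorithm tries them all.

Each $\theta_j$ is moved inside its cell so that $e^{i\theta_j}$ becomes rational. With polynomially many bits, this changes $q_*(\cos\theta_j)$ by at most $\delta_0/2$.

Let $B$ be the set of Theorem 2.2 for $q_*(\cos x)$, and write $e=e_{\alpha,\gamma}$. Suppose that a balanced interval contains $k_j$ of the $k$ observations discarded by $q_*$. For uniform $\xi$, its cell lies in $B$ with probability at most $k_j/m_j$. So some selection satisfies

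$$\sum_{j\le N/2,\ J_j\subset B}\bar m_j\le\gamma k+e.$$

Let $\tilde q$ be the output of Algorithm 2.1 for this selection, and let $X$ be given by Theorem 2.2. Define a real polynomial $\hat q$ of degree at most $n$ by

$$\hat q(\cos x)=\tfrac12\mathrm{Re}\big(\tilde q(x)+\tilde q(-x)\big).$$

Then $|\hat q-q_*|\le C\delta$ at all nodes whose cells lie outside $X\cup(-X)$. The remaining nodes number at most $C\gamma(\gamma k+e)+e$. Hence $F_\ell(\hat q)\le C\delta$.

Finally, the algorithm replaces each candidate by the exact minimax fit on its $m-\ell$ best observations, and returns the one with the smallest $F_\ell$. If $\mathrm{OPT}_k>0$, the theorem follows. If $\mathrm{OPT}_k=0$, the minimax error of the refitted $\hat q$ is at most $C\delta_0<2^{-b}$, so it is zero. □

**Corollary 4.1.** *The bound $F_\ell(q)\le C\cdot\mathrm{OPT}_k$ holds in each of the following cases:*

*(a) The nodes are sufficiently accurate rational approximations of $\cos\frac{(2i-1)\pi}{2m}$, with $m\ge80n$, and $\ell\ge Ck$.*

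*(b) The nodes are equispaced in $[-1,1]$, and $\ell\ge C(k+n^2/m)$. In particular, $O(k)$ discards suffice when $m\ge n^2$ and $k\ge1$.*

*Proof.* Take $\gamma=2$. In case (a), with $\alpha=0$, we have $\bar m_j\ge2$ and $|m_j-\bar m_j|\le1$. So the defect is zero.

In case (b), with $\alpha=1$, we have $|m_j-\bar m_j|\le2$. So every cell with $\bar m_j\ge4$ is balanced. The $r$-th cell from the nearer endpoint has $\bar m_j\ge cmr/n^2$. Therefore at most $Cn^2/m$ cells are not balanced, and each adds at most $10$ to the defect. □

The following example shows why the algorithm solves a covering problem instead of trying to identify the wrong observations. Let $\mathsf T_d$ be the Chebyshev polynomial of degree $d$, and let $0<\eta\le1$. The cosine polynomial

$$\mathsf T_{2n+2}\big(\sin(x/2)/\cos(\eta/2)\big)$$

is bounded by $1$ for $|x|\le\pi-\eta$. Its leading term is $\pm M\cos(n+1)x$, where

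$$M=\cos(\eta/2)^{-2n-2}\ge e^{n\eta^2/4}.$$

Sample $M\cos(n+1)x$ at more than $2n+2$ equispaced points of the circle. These data are orthogonal to $\mathcal T_n$, so every fit to all of them has a residual of at least $M/\sqrt2$. After discarding an arc of length $2\eta$, the error is at most $1$.

For $\eta=n^{-1/4}$, a vanishing fraction of discards thus improves the fit by a factor of at least $e^{\sqrt n/4}/\sqrt2$. Yet the arc can be translated by any multiple of $\pi/(n+1)$, so the data do not say which observations to remove. Constraints (8) allow for this effect, since a demand can be met by an arc far away from it.

## 5 Conclusions

For polynomial models on regularly distributed nodes, an overestimate of the number of outliers by a constant factor is enough to come within a constant factor of the global OVO value in polynomial time. In this sense the filter proposed in [3] exists for these models, including for systematic errors.

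The methods of [1, 3] give stationary points. Exact methods for least quantile regression [19] use enumeration or integer programming [8, 17], with no polynomial bound when both $n$ and $k$ grow. Repeated removal of minimal infeasible subsystems discards up to $(n+2)k$ observations [2], and random sampling improves this only by a logarithmic factor.

Without noise, (1) is Reed–Solomon decoding, which is solved by the error locators of Welch and Berlekamp [21] in the unique decoding range. Linear programming versions of such algebraic relations for noisy data go back to Arora and Khot [6]. Guruswami and Zuckerman [13] treat randomly placed outliers. Kane, Karmalkar and Price [15] obtain uniform error $2+\epsilon$ times the noise level, provided that outliers are a minority in every Chebyshev cell. That hypothesis excludes long blocks. The robust Berlekamp–Welch theorem of [9] concerns extrapolation and uses an NP oracle.

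Several tools are borrowed. Theorem 2.1 is modeled on Carleson's corona theorem and Wolff's theorem on ideals [10, 11], and the use of Brownian stopping times for such problems is due to Varopoulos [20]. Lemma 2.2 is a standard atomization of a Riesz measure; see [16]. Equation (17) is a penalized form of partial balayage [14], and $M_{\mathcal F}$ is the classical Marcinkiewicz function. Recording rounded boundary information on a dyadic tree follows the pattern of geometric approximation schemes [4].

The result has limitations. The constants and the exponent of the running time are large, and we claim no practical efficiency. For arbitrary nodes the defect may be of order $m$, and then Theorem 4.1 says nothing. We have not removed the term $n^2/m$ for equispaced nodes, nor reduced the factor in the objective to $1+\epsilon$.
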